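\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\ints}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\profit}{\mathtt{Profit}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\conv}{conv}

\title{Learning Mechanisms with Approximate Sell-Back\\ Are Close to Prediction Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a crowdsourced learning mechanism, participants wager on changes to a public hypothesis. Abernethy and Frongillo related the mechanisms that can be run as share markets to Bregman divergences. Frongillo and Waggoner later showed that, with finitely many outcomes, the ability to cancel every wager exactly forces a share market. We prove a stable characterization for arbitrary outcome spaces. Suppose that hypotheses have $n$ parameters, that there is no arbitrage, and that a continuous rule cancels every wager up to risk $\varepsilon$. Then a cost-function market with at most $n$ securities reproduces every profit to within $2\varepsilon$, and the loss is uniformly close to a Bregman divergence. The constant is within a factor two of optimal. For exact cancellation, continuity of the rule can be replaced by mild regularity of the loss. For approximate cancellation it cannot: with $k$ securities and $N\ge k^2$ outcomes, the worst-case error for arbitrary rules is $\Theta(\varepsilon\min\{k,\sqrt{k\log N}\})$.
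\end{abstract}

\section{Introduction}

A learning task can be handed to a crowd by posting a hypothesis and letting anyone bet on a change to it. In the Crowdsourced Learning Mechanism (CLM) of Abernethy and Frongillo \cite{AF11}, whoever moves the hypothesis from $u$ to $v$ earns $L(u;X)-L(v;X)$, where $L$ is the loss and $X$ is the test data. Such a bet may be hard to leave once others have moved the hypothesis again. A holder of shares has no such difficulty, since she can always sell them.

Abernethy and Frongillo therefore asked which losses admit a mechanism with this share-based property. Their main result \cite[Theorems 1 and 2]{AF11} concerns automated prediction market makers (APMMs). Every loss implemented by an APMM has the \emph{divergence-based} form $D_R(\rho(X),\psi(w))+f(X)$, and the converse holds under conditions on $\rho$, $\psi$ and the domain of $R$. The strongest later characterization we know is due to Frongillo and Waggoner \cite[Theorem 5.1]{FW18}. They start from an axiom, \emph{trade neutralization}, by which any wager can be turned into cash at any later time. From it they derive a cost-function market whose bundles form an additive group. Three limitations remain.

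\paragraph{Cancellation must be perfect.} Neither result says anything about a mechanism in which leaving a bet of any size leaves one cent at risk. Such a mechanism would serve its participants about as well as a market, and might conceivably allow very different losses.

\paragraph{The outcome space must be finite.} The characterization in \cite{FW18} assumes finitely many outcomes, which excludes real-valued test data. The one in \cite{AF11} allows any outcome space, but starts from a market with finitely many securities.

\paragraph{The size of the market is not controlled.} With infinitely many outcomes, a group of bundles need not span a finite-dimensional space. One would like the number of securities to be bounded by the number of parameters of the model.

\medskip
We address all three. Our main result, Theorem~\ref{thm:main}, starts from a continuous rule for leaving a bet with risk at most $\varepsilon$, on a convex hypothesis space in $\reals^n$ and any outcome space. If sure profits are at most $\alpha$, it produces an APMM with at most $n$ securities whose profits match those of the CLM to within $2\varepsilon+\alpha$. The match goes both ways: every wager is nearly a trade, and every trade is nearly a wager. The loss need not be bounded, convex or differentiable. Theorem~\ref{thm:exact} gives an exact characterization without continuity of the rule, and Theorem~\ref{thm:rough} measures the price of discontinuity when $\varepsilon>0$.

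\paragraph{Layout:} Section~\ref{sec:defs} defines sell-back rules and approximate implementation. Section~\ref{sec:grid} gives an example in which every wager can almost be cancelled, although no market is nearby. Section~\ref{sec:main} reviews related work and proves the three theorems. Section~\ref{sec:examples} applies the results to density estimation, label prediction and regression.

\paragraph{Notation:} The \emph{risk} of a payoff $g:\cO\to\reals$ is $\|g\|:=\sup g-\inf g\in[0,\infty]$. It obeys the triangle inequality and vanishes exactly on constants. For $T\subseteq\cO$, $\|g\|_T$ is the risk of the restriction to $T$. For $\rho:\cO\to\reals^k$ and $s\in\reals^k$, we write $s\cdot\rho$ for the payoff $X\mapsto s\cdot\rho(X)$. The conjugate of a convex function $R$ is $R^*$, and its Bregman divergence is $D_R(x,y):=R(x)-R(y)-\nabla R(y)\cdot(x-y)$.

\section{Losses, Sell-Back Rules and Markets}\label{sec:defs}

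We first describe what it means to leave a bet, in terms of the loss alone. We then say when a market approximates a loss.

\subsection{Sell-Back Rules}

Let $\cH\subseteq\reals^n$ be a nonempty convex set of hypotheses and $\cO$ a nonempty set of outcomes. A \emph{loss} is a function $L:\cH\times\cO\to\reals$ that is continuous in its first argument. The generalized scoring rules (GSRs) of \cite{AF11} are losses for which, in addition, every belief has a nonempty convex set of optimal hypotheses. The wager $u\mapsto v$ has payoff
\[
\profit(u,v):=L(u;\cdot)-L(v;\cdot).
\]

\begin{definition}
A \emph{sell-back rule with residual $\varepsilon$}, where $0\le\varepsilon<\infty$, is a map $\sigma:\cH^3\to\cH$ such that, for all $u,v,w\in\cH$, we have $\sigma(u,u,w)=w$ and
\[
\bigl\|\profit(u,v)+\profit(w,\sigma(u,v,w))\bigr\|\le\varepsilon .
\]
\end{definition}

A participant who holds $u\mapsto v$ and finds the hypothesis at $w$ leaves her bet by moving it to $\sigma(u,v,w)$. If her wager was empty, she does nothing. The case $\varepsilon=0$ is trade neutralization \cite{FW18}, without that axiom's lower bound on the cash received.

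\begin{definition}
A \emph{mixed wager at $w$} is a finite convex combination $g=\sum_i\lambda_i\profit(w,w_i)$. The \emph{arbitrage} $\alpha(L)\in[0,\infty]$ is the supremum of $\inf_X g(X)$ over all mixed wagers at all hypotheses. We say $L$ has \emph{no free cash} if no mixed wager is a positive constant.
\end{definition}

Clearly $\alpha(L)=0$ implies no free cash. If every hypothesis is optimal for some belief, as is assumed in \cite{FW18}, then $\alpha(L)=0$: a mixed wager at $w$ has nonpositive expectation under a belief for which $w$ is optimal.

\subsection{Approximate Implementation}

An \emph{APMM with $k$ securities} consists of a payoff map $\rho:\cO\to\reals^k$ and a convex cost function $C:\reals^k\to\reals$. The trade $s\mapsto s'$ earns $(s'-s)\cdot\rho-C(s')+C(s)$. Unlike \cite{AF11}, we do not require that $C$ be smooth or that each $\rho(X)$ be an attainable price. The APMM is \emph{arbitrage-free} if $C(s+d)-C(s)\ge\inf_X d\cdot\rho(X)$ for all $s,d$. It is \emph{fair} if $C(s+d)-C(s)=c$ whenever $d\cdot\rho$ is the constant $c$.

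\begin{definition}
A \emph{matching} is a relation $\sim$ between $\reals^k$ and $\cH$ in which every $s\in\reals^k$ and every $w\in\cH$ has at least one partner. An APMM \emph{$\delta$-implements} $L$ if there is a matching such that, for all $s\sim w$, $s'\sim w'$ and $X\in\cO$,
\[
\bigl|(s'-s)\cdot\rho(X)-C(s')+C(s)-\profit(w,w')(X)\bigr|\le\delta .
\]
\end{definition}

Implementation in the sense of \cite{AF11} is the case where $\delta=0$ and the matching is the graph of a surjection $\varphi:\reals^k\to\cH$. Allowing relations is only a convenience. After adding one free security that pays nothing, we can map each line $\{s\}\times\reals$ onto the partners of $s$.

\begin{proposition}\label{prop:easy}
Suppose an APMM $\delta$-implements $L$. Then $L$ has a sell-back rule with residual $4\delta$, which can be taken continuous if the matching contains the graph of a homeomorphism $\reals^k\to\cH$. If the APMM is arbitrage-free, then $\alpha(L)\le\delta$. If it is fair and $\delta=0$, then $L$ has no free cash.
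\end{proposition}
\begin{proof}
Fix a partner $s_w$ for each $w$. Let $\sigma(u,v,w)$ be a partner of $s_u-s_v+s_w$, taking $w$ itself when $u=v$. The two corresponding trades have opposite bundles, so the sum of the two wagers is pointwise within $2\delta$ of a constant. Given a homeomorphism, use it to make all these choices.

A mixed wager at $w$ is pointwise within $\delta$ of
\[
(\bar s-s_w)\cdot\rho-\textstyle\sum_i\lambda_iC(s_{w_i})+C(s_w)\ \le\ (\bar s-s_w)\cdot\rho-C(\bar s)+C(s_w),
\]
where $\bar s=\sum_i\lambda_is_{w_i}$. For an arbitrage-free APMM the right side has infimum at most $0$. For a fair APMM it vanishes whenever the left side is constant.
\end{proof}

\section{Warm-up: A Hypothesis Confined to a Grid}\label{sec:grid}

One might expect a small residual to be enough for a converse to Proposition~\ref{prop:easy}. The following example shows that more is needed.

Let $\cO\subseteq\{\pm1\}^k$ be closed under negation and span $\reals^k$. The \emph{grid} is the set of points of $\reals^k$ with at most one non-integer coordinate. Let $\cH=\reals$, and let $x:\reals\to\reals^k$ be a Lipschitz path in the grid that has $x(0)=0$ and visits all of $\ints^k$. Consider the log loss
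\begin{equation}\label{eq:grid}
L(w;X)=\ln\sum_{Y\in\cO}e^{x(w)\cdot Y}-x(w)\cdot X .
\end{equation}
Each $w$ is optimal for the distribution $e^{-L(w;\cdot)}$, so $\alpha(L)=0$.

The payoff $X\mapsto y\cdot X$ has risk $2\max_X y\cdot X\le2\sum_i|y_i|$. Rounding a grid point to the nearest integer point therefore changes its payoff by risk at most $1$. For $u\ne v$, round $x(u),x(v),x(w)$ to $z_u,z_v,z_w$, and let $\sigma(u,v,w)$ be a time at which the path visits $z_u-z_v+z_w$. This gives a sell-back rule with residual $3$, for every $k$.

Now suppose that an APMM, with any number of securities, $\delta$-implements $L$. Choose $w_1$ with $x(w_1)=\mathbf 1=(1,\dots,1)$. Take $s_0\sim0$ and $s_1\sim w_1$, and then $w$ with $(s_0+s_1)/2\sim w$. The two halves of the trade $s_0\mapsto s_1$ have the same bundle, so
\[
\|\profit(0,w)-\profit(w,w_1)\|\le4\delta .
\]
Up to a constant, this payoff is $X\mapsto(2x(w)-\mathbf 1)\cdot X$. Rounding $x(w)$ gives a vector $y$ with odd integer entries and $2\max_Xy\cdot X\le4\delta+2$. Hence
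\begin{equation}\label{eq:lower}
\delta\ \ge\ \tfrac12\Bigl(\min_{y\in(2\ints+1)^k}\ \max_{X\in\cO}\ y\cdot X-1\Bigr).
\end{equation}
For $\cO=\{\pm1\}^k$ this is $\delta\ge(k-1)/2$, although the residual is $3$ and there is only one parameter.

The first term of \eqref{eq:grid} affects no risk. Replacing it by $\max_Yx(w)\cdot Y+\eta\min\{|w|,1\}$, for any $\eta>0$, gives the same bound for a GSR with $\alpha(L)\le\eta$; the hypothesis $0$ is then always the unique optimum.

The rule in this example has to jump across the holes of the grid. We will see that a continuous rule leaves no holes.

\section{Prediction Markets as the Only Case}\label{sec:main}

Most characterizations of cost-function markets take the securities as given and derive a pricing rule. This includes Abernethy, Chen and Wortman Vaughan \cite{ACV13}, the extension to measurable spaces in \cite{CRV13}, the equivalence with constant-function market makers in \cite{FPW24}, and Cotton's study of non-convex costs \cite{C26}. Similarly, the Bregman characterizations in \cite{AF12,FK15} assume that an expectation is being elicited. The work closest to ours is \cite{FW18}, from which we take both the sell-back axiom and the observation that, in its exact form, it makes the wagers a group modulo cash.

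With a positive residual the wagers form only an approximate group. Schreiber \cite{S73} showed that approximate subgroups of $\reals^d$ lie at bounded distance from a subspace. Fish \cite[Lemma 3.3]{F19} gives an explicit constant for the distance from their points to that subspace. Lemma~\ref{lem:cone} is a version of this half for our norm, proved by a limit in the style of Hyers \cite{H41}. Our main task is the other half, that every point of the subspace is close to a wager, together with a bound on its dimension. For exact groups the models are Yamabe's theorem on path-connected subgroups \cite{Y50}, Goto's fixed-point proof of it \cite{G69}, and the work of Gleason and Palais on finite-dimensional groups \cite{GP57}. The idea of adding paths in independent directions and then applying a fixed-point theorem comes from that literature.

Fix a loss $L$, a sell-back rule $\sigma$ with residual $\varepsilon$, and a base hypothesis $w_0$. Put $a(w):=\profit(w_0,w)$. Then $a(w_0)=0$, $\profit(u,v)=a(v)-a(u)$, and
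\begin{equation}\label{eq:group}
\|a(\sigma(u,v,w))-a(u)+a(v)-a(w)\|\le\varepsilon .
\end{equation}
We write $u\oplus w:=\sigma(u,w_0,w)$, so that $\|a(u\oplus w)-a(u)-a(w)\|\le\varepsilon$. Lemmas~\ref{lem:cone}--\ref{lem:cover} use only that $\cH$ is a path-connected topological space, and we will need them in that generality.

For a finite nonempty $T\subseteq\cO$, let $F_T$ be $\reals^T$ modulo constants, with norm $\|\cdot\|_T$. Let $A_T\subseteq F_T$ be the image of $a(\cH)$, and define
\[
V_T:=\{x\in F_T:\ \dist(tx,A_T)=o(t)\text{ as }t\to+\infty\}.
\]
These are the directions in which one can bet without limit.

\begin{lemma}\label{lem:cone}
The set $V_T$ is a linear subspace, and every point of $A_T$ is within $\varepsilon$ of it. If $T\subseteq T'$ are finite, restriction maps $V_{T'}$ onto $V_T$.
\end{lemma}
\begin{proof}
The function $h(x):=\dist(x,A_T)$ is $1$-Lipschitz with $h(0)=0$. By \eqref{eq:group},
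\[
h(x+y)\le h(x)+h(y)+\varepsilon,\qquad h(-x)\le h(x)+\varepsilon .
\]
The sequence $h(mx)+\varepsilon$ is thus subadditive in $m$. By Fekete's lemma, $p(x):=\lim_m h(mx)/m$ exists and is at most $h(x)+\varepsilon$. Since $h$ is Lipschitz, the limit may be taken over real $m$. It follows that $p$ is a $1$-Lipschitz seminorm with kernel $V_T$, and that $p\le\varepsilon$ on $A_T$.

Given $x$, choose $a_m\in A_T$ with $\|mx-a_m\|_T\le h(mx)+1$. The sequence $a_m/m$ is bounded and has $p(a_m/m)\le\varepsilon/m$. Any limit point $y$ therefore lies in $V_T$, and $\|x-y\|_T\le p(x)$. For $x\in A_T$ this is at most $\varepsilon$.

Restriction is $1$-Lipschitz and maps $A_{T'}$ onto $A_T$, so the image $W$ of $V_{T'}$ lies in $V_T$. Also, every point of $A_T$ is within $\varepsilon$ of $W$. For $x\in V_T$ we obtain $t\dist(x,W)\le o(t)+\varepsilon$, so $x\in W$.
\end{proof}

Call $\sup_T\dim V_T$ the \emph{rank} of $L$. An APMM that implements $L$ with finite error has at least this many securities. Indeed, $A_T$ then stays at bounded distance from the span of those securities in $F_T$, and so this span contains $V_T$.

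\begin{lemma}\label{lem:securities}
Suppose $L$ has finite rank $k$. There are $\rho:\cO\to\reals^k$ and a finite $T$ such that $\rho_1,\dots,\rho_k$ restrict to a basis of $V_T$, and for each $w$ there is $s$ with $\|a(w)-s\cdot\rho\|\le\varepsilon$.
\end{lemma}
\begin{proof}
Choose $T$ with $\dim V_T=k$, and represent classes by functions vanishing at a fixed point of $T$. For finite $T'\supseteq T$, the restriction $V_{T'}\to V_T$ is onto and hence bijective. A basis of $V_T$ thus lifts uniquely to each $V_{T'}$. By uniqueness the lifts are consistent, and they define $\rho$ on $\cO$.

For fixed $w$, the sets $\{s:\|a(w)-s\cdot\rho\|_{T'}\le\varepsilon\}$ are compact, are nonempty by Lemma~\ref{lem:cone}, and shrink as $T'$ grows. Any common point is the required $s$.
\end{proof}

So every wager is nearly a bundle. To go in the other direction, we first use the rule to reach every bundle very roughly.

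\begin{lemma}\label{lem:sweep}
Let $T$ be finite, let $\rho_1,\dots,\rho_k$ be a basis of $V_T$ with $k\ge1$, and put $|x|_\rho:=\|x\cdot\rho\|_T$. There are maps $\gamma_i:\reals\to\cH$ and a constant $D\ge0$ such that
\[
\Phi(x):=\gamma_1(x_1)\oplus\dots\oplus\gamma_k(x_k),
\]
bracketed along a binary tree of depth $\lceil\log_2k\rceil$, satisfies
\begin{equation}\label{eq:rough}
\|a(\Phi(x))-x\cdot\rho\|_T\le\tfrac12|x|_\rho+D\qquad(x\in\reals^k).
\end{equation}
If $\sigma$ is continuous, so is $\Phi$. If $\varepsilon>0$, then for any $\sigma$ there are $\tau_i>0$ with
\begin{equation}\label{eq:steps}
\|a(\gamma_i((j+1)\tau_i))-a(\gamma_i(j\tau_i))\|_T\le3\varepsilon\qquad(j\in\ints).
\end{equation}
\end{lemma}
\begin{proof}
Choose $\eta>0$ with $\eta\sum_i|x_i|\le\frac12|x|_\rho$ for all $x$. Fix $i$. Since $\rho_i\in V_T$, there are $t>0$ and $u\in\cH$ with $\|a(u)-t\rho_i\|_T+\varepsilon\le\eta t$. Let $\beta:[0,1]\to\cH$ be a path from $w_0$ to $u$, and let $M:=\max_\theta\|a(\beta(\theta))\|_T$. Set $\xi(0):=w_0$, and for $j=0,1,\dots$ and $\theta\in[0,1]$ define
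\[
\xi(j+\theta):=\sigma(\beta(\theta),w_0,\xi(j)),\qquad
\xi(-j-\theta):=\sigma(w_0,\beta(\theta),\xi(-j)).
\]
This is consistent at $\theta=0$ because $\sigma(w_0,w_0,w)=w$. In particular, $\xi$ is continuous if $\sigma$ is. By \eqref{eq:group},
\begin{equation}\label{eq:unit}
\|a(\xi(\pm(j+\theta)))-a(\xi(\pm j))\mp a(\beta(\theta))\|_T\le\varepsilon .
\end{equation}
Summing gives $\|a(\xi(y))-y\,a(u)\|_T\le(|y|+1)\varepsilon+2M$ for all real $y$. Thus $\gamma_i(x_i):=\xi(x_i/t)$ satisfies
\[
\|a(\gamma_i(x_i))-x_i\rho_i\|_T\le\eta|x_i|+\varepsilon+2M .
\]
Adding over $i$, with a further error $\varepsilon$ for each $\oplus$, proves \eqref{eq:rough}.

If $\varepsilon>0$, choose a positive integer $m$ such that $\|a(\beta(\theta))-a(\beta(\theta'))\|_T\le\varepsilon$ whenever $|\theta-\theta'|\le1/m$. Consecutive multiples of $1/m$ lie in a common unit interval with integer endpoints. So \eqref{eq:unit} gives \eqref{eq:steps} with $\tau_i=t/m$.
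\end{proof}

We have no control over $D$. The next lemma removes it entirely.

\begin{lemma}\label{lem:cover}
Let $\rho$ and $T$ be as in Lemma~\ref{lem:securities}. Let $G:\reals^k\to\reals^{\cO}$ have continuous coordinates and satisfy $\|G(x)-x\cdot\rho\|_T\le\frac12|x|_\rho+D$ for some constant $D$. Suppose that
\[
Q(x):=\{y\in\reals^k:\|G(x)-y\cdot\rho\|\le\varepsilon\}
\]
is nonempty for every $x$. Then every $s\in\reals^k$ lies in some $Q(x)$. In particular, if $\sigma$ is continuous, then for every $s$ there is $w$ with $\|a(w)-s\cdot\rho\|\le\varepsilon$.
\end{lemma}
\begin{proof}
The case $k=0$ is trivial. Each $Q(x)$ is convex. The graph of $Q$ is closed, since it is defined by one continuous inequality for each pair of outcomes. If $y\in Q(x)$, then $|x-y|_\rho\le\frac12|x|_\rho+D+\varepsilon$. The correspondence $x\mapsto s+x-Q(x)$ therefore maps the closed $|\cdot|_\rho$-ball of radius $2(|s|_\rho+D+\varepsilon)$ into itself. By Kakutani's theorem it has a fixed point $x$, which means that $s\in Q(x)$. For the last claim take $G=a\circ\Phi$ and use Lemmas~\ref{lem:securities} and~\ref{lem:sweep}.
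\end{proof}

It remains to set prices. We use the superhedging price, the usual way to obtain a convex function from a set of acceptable positions \cite{FS02,FPW24}.

\begin{lemma}\label{lem:price}
Let $\alpha=\alpha(L)<\infty$, $r<\infty$ and $\rho:\cO\to\reals^k$. Write $s\sim w$ when $\|a(w)-s\cdot\rho\|\le r$, and suppose that this is a matching. Then there is a convex $C:\reals^k\to\reals$ such that $(\rho,C)$ is arbitrage-free and
\begin{equation}\label{eq:sandwich}
-r-\alpha\ \le\ a(w)-s\cdot\rho+C(s)\ \le\ r\qquad\text{whenever }s\sim w .
\end{equation}
In particular, $(\rho,C)$ is an APMM that $(2r+\alpha)$-implements $L$.
\end{lemma}
\begin{proof}
Define
\[
C(s):=\inf_{z\in\conv a(\cH)}\ \sup_{X}\bigl(s\cdot\rho(X)-z(X)\bigr).
\]
Let $s\sim w$ and $c:=\sup(s\cdot\rho-a(w))$, so that $c-r\le s\cdot\rho-a(w)\le c$ pointwise. Taking $z=a(w)$ gives $C(s)\le c$. For any $z$, the payoff $z-a(w)$ is a mixed wager at $w$. Hence $\sup(a(w)-z)\ge-\alpha$, and so $C(s)\ge c-r-\alpha$. This proves finiteness and \eqref{eq:sandwich}.

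The function $C$ is convex as a partial infimum of a jointly convex function. The inequality $C(s+d)\ge C(s)+\inf d\cdot\rho$ is immediate from its definition. Subtracting two instances of \eqref{eq:sandwich} gives the last claim.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $L$ be a loss on a convex set $\cH\subseteq\reals^n$ and any outcome space. Suppose $L$ has a continuous sell-back rule with residual $\varepsilon$, and $\alpha=\alpha(L)<\infty$.
\begin{enumerate}
\item[(i)] An arbitrage-free APMM $(\rho,C)$ with $k\le n$ securities $(2\varepsilon+\alpha)$-implements $L$. No APMM with fewer than $k$ securities implements $L$ with finite error.
\item[(ii)] Suppose also that each $L(\cdot;X)$ is bounded below, as it is for a GSR. For every $\eta>0$ there are a closed convex $R$ on $\reals^k$ and maps $\psi:\cH\to\operatorname{int}\dom R$ and $f:\cO\to\reals$ with
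\[
\bigl|L(w;X)-D_R(\rho(X),\psi(w))-f(X)\bigr|\le\varepsilon+\alpha/2+\eta\qquad\text{for all }w,X .
\]
Here $\rho(\cO)\subseteq\dom R$, $R^*$ is finite and smooth, and $R$ is differentiable and strictly convex on $\operatorname{int}\dom R$.
\end{enumerate}
\end{theorem}
\begin{proof}
Suppose $\dim V_T>n$ for some $T$, and take the continuous map $\Phi$ of Lemma~\ref{lem:sweep}. It takes values in $\reals^n$. By the Borsuk--Ulam theorem there is $x$ with $|x|_\rho=2D+1$ and $\Phi(x)=\Phi(-x)$. Applying \eqref{eq:rough} at $x$ and $-x$ gives $2|x|_\rho\le|x|_\rho+2D$, a contradiction. So the rank $k$ is at most $n$. By Lemmas~\ref{lem:securities} and~\ref{lem:cover}, Lemma~\ref{lem:price} applies with $r=\varepsilon$. Minimality was noted after the definition of rank. This proves (i).

For (ii), a theorem of Azagra \cite[Theorem 1]{A13} says that every finite convex function on $\reals^k$ is a uniform limit of real-analytic convex functions. Choose such a $\tilde C$ within $\eta$ of $C$. By \eqref{eq:sandwich}, whenever $s\sim w$,
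\begin{equation}\label{eq:smooth}
\bigl|L(w;X)-L(w_0;X)-\alpha/2-\bigl(\tilde C(s)-s\cdot\rho(X)\bigr)\bigr|\le\varepsilon+\alpha/2+\eta .
\end{equation}
Every $s$ has a partner, so $\tilde C(s)-s\cdot\rho(X)$ is bounded below in $s$. That is, $\rho(X)\in\dom R$ for $R:=\tilde C^*$.

If $\tilde C$ were affine on a segment with direction $d\ne0$, analyticity would make it affine on the whole line. Its slope there would have to equal $d\cdot\rho(X)$ for every $X$, contradicting the independence of the $\rho_i$ modulo constants. So $\tilde C$ is strictly convex. By Legendre duality \cite[Theorem 26.5]{R70}, $R$ is differentiable and strictly convex on $\operatorname{int}\dom R=\nabla\tilde C(\reals^k)$, and $\nabla R$ is the inverse of $\nabla\tilde C$. Hence
\[
D_R(\rho(X),\nabla\tilde C(s))=R(\rho(X))+\tilde C(s)-s\cdot\rho(X).
\]
Choose a partner $s_w$ of each $w$. Then \eqref{eq:smooth} gives the claim with $\psi(w):=\nabla\tilde C(s_w)$ and $f(X):=L(w_0;X)+\alpha/2-R(\rho(X))$.
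\end{proof}

The bound in (i) is within a factor two of optimal. Take $\cH=[0,1]$, $\cO=\{0,1\}$ and $L(w;X)=w(\varepsilon X+\alpha)$. The arbitrage is $\alpha$, and $\sigma(u,v,w)=w$ has residual $\varepsilon$. If an APMM $\delta$-implements $L$, the concave functions $s\mapsto s\cdot\rho(X)-C(s)$ are bounded and hence constant. All its trades then earn zero, so $\delta\ge\varepsilon+\alpha$.

When cancellation is exact, nothing needs to be assumed about the rule.

\begin{theorem}\label{thm:exact}
Let $L$ be a loss on a convex set $\cH\subseteq\reals^n$ and any outcome space. Assume either \textup{(a)} each $L(\cdot;X)$ is locally Lipschitz, or \textup{(b)} $w\mapsto L(w;\cdot)$ is one-to-one and $\cH$ is a countable union of compact sets. The following are equivalent.
\begin{enumerate}
\item[(i)] $L$ has no free cash and has a sell-back rule with residual $0$.
\item[(ii)] A fair APMM $0$-implements $L$.
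\item[(iii)] $L(w;X)=C(q(w))-q(w)\cdot\rho(X)+f(X)$, where $k\le n$, the map $q:\cH\to\reals^k$ is continuous and onto, $C$ is convex, and $1,\rho_1,\dots,\rho_k$ are linearly independent.
\end{enumerate}
\end{theorem}
\begin{proof}
Matching $w$ with $q(w)$ shows that (iii) implies (ii). Proposition~\ref{prop:easy} shows that (ii) implies (i).

Assume (i). Fix $X_0\in\cO$ and put $\bar a(w):=a(w)-a(w)(X_0)$. Give $Z:=\bar a(\cH)\subseteq\reals^{\cO}$ the product topology. It is path-connected, and by \eqref{eq:group} it is closed under $(z,z',z'')\mapsto z-z'+z''$. This operation is a \emph{continuous} rule with residual $0$ for the loss $L'(z;X):=-z(X)$ on $Z$. With base point $0$, the loss $L'$ has the same sets $A_T$ and $V_T$ as $L$. We claim that $m:=\dim V_T\le n$ for each finite $T$, and may assume $m\ge1$.

In case (a), apply Lemmas~\ref{lem:cone} and~\ref{lem:cover} to $L'$ with outcome space $T$. They give $A_T=V_T$. This set is a locally Lipschitz image of $\cH$, so its Hausdorff dimension $m$ is at most $n$.

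In case (b), $\bar a$ is one-to-one. Indeed, if $\bar a(u)=\bar a(v)$ then $\profit(u,v)$ is constant, and the constant is zero because there is no free cash. Take a basis $\rho$ of $V_T$ and the continuous map $\Phi:\reals^m\to Z$ that Lemma~\ref{lem:sweep} gives for $L'$. Let $B$ be the closed $|\cdot|_\rho$-ball of radius $2(D+1)$. The set $K:=\Phi(B)$ is compact and metrizable, being a Hausdorff continuous image of $B$. Write $\cH=\bigcup_j\cH_j$ with each $\cH_j$ compact. The closed sets $K\cap\bar a(\cH_j)$ cover $K$, and each is homeomorphic to a subset of $\reals^n$. By the countable sum theorem \cite[Theorem III 2]{HW41}, $K$ has topological dimension at most $n$.

Since $A_T\subseteq V_T$, there is a continuous $\pi:K\to\reals^m$ with $\|z-\pi(z)\cdot\rho\|_T=0$. A map into $\reals^m$ from a compact metric space of dimension less than $m$ can be uniformly approximated by maps that omit $0$ \cite[Theorem VI 1]{HW41}. So if $m>n$, there is a continuous $g:K\to\reals^m\setminus\{0\}$ with $|g-\pi|_\rho\le1$. By \eqref{eq:rough}, the map $x\mapsto x-g(\Phi(x))$ sends $B$ into itself. Brouwer's theorem gives a fixed point, and hence a zero of $g$. This contradiction proves the claim.

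The rank $k$ is thus at most $n$. Applying Lemmas~\ref{lem:securities} and~\ref{lem:cover} to $L'$ gives $a(w)=q(w)\cdot\rho-c(w)$, with $q$ onto $\reals^k$ and $c$ real-valued. The map $q$ is continuous, since $q(w)$ is a linear function of finitely many values of $a(w)$. If $q(w)$ is a convex combination $\sum_i\lambda_iq(w_i)$, the corresponding mixed wager is the constant $c(w)-\sum_i\lambda_ic(w_i)$, which must be nonpositive. The case of one term shows that $c=C\circ q$ for some $C$, and the case of two terms shows that $C$ is convex. Take $f:=L(w_0;\cdot)$.
\end{proof}

Under (b), $q$ is a bijection, so the market implements $L$ through $\varphi=q^{-1}$ as in \cite{AF11}. One cannot conclude that $C$ is smooth, as the loss $w^2/2+|w|-wX$ on $\reals\times\reals$ shows.

Some assumption such as (a) or (b) is needed. Let $\cO=\mathbb N$ and $\cH=[1,\infty)$. On each interval $[j,j+1]$, let $x(w)$ run through a space-filling loop in $[-j,j]^j$ based at $0$, viewed as a finitely supported sequence. The loss $\frac12\sum_ix_i(w)^2-x_X(w)$ satisfies (i) but has infinite rank.

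We finally return to approximate rules that may jump. Randomization can stand in for continuity, at a price that we can compute.

\begin{theorem}\label{thm:rough}
Let $L$ be a loss with $2\le N<\infty$ outcomes and $\alpha=\alpha(L)<\infty$. Suppose it has a sell-back rule with residual $\varepsilon>0$, and let $k$ be its rank. Then an arbitrage-free APMM with $k$ securities $\delta$-implements $L$, where
\[
\delta=\alpha+2\varepsilon+\varepsilon\min\bigl\{10k,\ 20\sqrt{k\ln N}\bigr\}.
\]
Conversely, there is a universal constant $\kappa>1$ with the following property. For all integers $1\le\ell\le k$, some Lipschitz loss on $\cH=\reals$ has rank $k$, arbitrage $0$, residual $3$ and at most $k\kappa^\ell$ outcomes, while every APMM that $\delta$-implements it has $\delta\ge(\sqrt{k\ell}-2)/4$.
\end{theorem}
\begin{proof}
For $k=0$ the upper bound follows from Lemmas~\ref{lem:cone} and~\ref{lem:price}. Otherwise apply Lemma~\ref{lem:sweep} with $T=\cO$. Given $x\in\reals^k$, round each $x_i$ independently to an adjacent multiple $\hat x_i$ of $\tau_i$, with $\E\hat x_i=x_i$. Put $G(x):=\E\,a(\Phi(\hat x))$. This is a multilinear interpolation, so it is continuous. Since $\hat x-x$ is bounded, \eqref{eq:rough} holds for $G$ with a larger $D$. By Lemma~\ref{lem:cone} and convexity, $G(x)$ is within $\varepsilon$ of $V_\cO$. Lemma~\ref{lem:cover} now gives, for each $s$, a point $x$ with $\|G(x)-s\cdot\rho\|\le\varepsilon$.

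We claim that
\begin{equation}\label{eq:fluct}
\E\,\|a(\Phi(\hat x))-G(x)\|\le\varepsilon\min\bigl\{5k,\ 10\sqrt{k\ln N}\bigr\}.
\end{equation}
Expanding along the tree gives
\[
a(\Phi(\hat x))=\sum_{i=1}^ka(\gamma_i(\hat x_i))+\sum_\nu e_\nu ,
\]
where $\nu$ runs over the $k-1$ internal nodes. Each error satisfies $\|e_\nu\|\le\varepsilon$ and depends only on the leaves below $\nu$. By \eqref{eq:steps}, each leaf term is within $3\varepsilon$ of its mean. Each error is within $2\varepsilon$ of its mean. This gives the bound $5k\varepsilon$.

For the second bound, call a real random variable $U$ \emph{$b$-subgaussian} if $\E e^{\lambda(U-\E U)}\le e^{\lambda^2b^2/2}$ for all $\lambda$. Fix outcomes $X,Y$ and apply the functional $g\mapsto g(X)-g(Y)$ to the expansion. By Hoeffding's lemma and independence, the sum of the leaf terms is $\frac32\varepsilon\sqrt k$-subgaussian. There are at most $2^j$ internal nodes at depth $j$, and they depend on disjoint sets of leaves. Their sum is therefore $2^{j/2}\varepsilon$-subgaussian. By H\"older's inequality, subgaussian parameters add under arbitrary dependence. The total has parameter at most
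\[
\tfrac32\varepsilon\sqrt k+\varepsilon\sum_{0\le j<\lceil\log_2k\rceil}2^{j/2}
\ \le\ \Bigl(\tfrac32+\frac1{1-2^{-1/2}}\Bigr)\varepsilon\sqrt k\ \le\ 5\varepsilon\sqrt k .
\]
The risk in \eqref{eq:fluct} is the maximum of $N^2$ such centered variables. Its expectation is at most $5\varepsilon\sqrt k\sqrt{2\ln N^2}$, which proves the claim.

Some realization of $\hat x$ meets the bound \eqref{eq:fluct}. Lemma~\ref{lem:price} thus applies with $r=\varepsilon+\varepsilon\min\{5k,10\sqrt{k\ln N}\}$, and the upper bound follows.

For the converse we use the loss \eqref{eq:grid}, which has rank $k$, and choose $\cO$ by a standard discrepancy argument. Split the coordinates into $\ell$ blocks, each of size at least $k/(2\ell)$. Let $y$ have odd entries and let $X$ be uniform on $\{\pm1\}^k$. The contribution $U$ of one block to $y\cdot X$ is symmetric, with $\E U^2\ge k/(2\ell)$ and $\E U^4\le3(\E U^2)^2$. The Paley--Zygmund inequality gives $\Pr[U\ge\sqrt{k/(4\ell)}]\ge1/24$. The blocks are independent, so
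\[
\Pr\bigl[y\cdot X\ge\tfrac12\sqrt{k\ell}\,\bigr]\ge24^{-\ell}.
\]
The net theorem \cite{BEHW89} says that, for a set system of VC dimension $d$ on a finite probability space and $0<\theta\le1/2$, some $O((d/\theta)\log(1/\theta))$ points meet every set of probability at least $\theta$. Halfspaces in $\reals^k$ have VC dimension $k+1$. Hence $O(k\ell\,24^\ell)$ sign vectors meet all the halfspaces displayed above. Form $\cO$ by adding $k$ sign vectors that span $\reals^k$ and then closing under negation. Then $|\cO|\le k\kappa^\ell$ for a universal $\kappa$, and \eqref{eq:lower} completes the proof.
\end{proof}

For large $k$ and $N\ge k^2$, take $\ell=\min\{k,\lfloor\log_\kappa(N/k)\rfloor\}$, duplicate outcomes as needed, and rescale the loss. The two bounds then agree, and the worst-case error without arbitrage is $\Theta(\varepsilon\min\{k,\sqrt{k\log N}\})$. As a function of $N$ alone, the error lies between $\Omega(\varepsilon\sqrt N)$ and $O(\varepsilon\sqrt{N\log N})$. We have not closed this last gap.

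\section{Examples from Common Learning Problems}\label{sec:examples}

\paragraph{Density estimation.} Let $\{p_w\}_{w\in\cH}$ be positive probability densities on a measure space, with $p_w(X)$ continuous in $w$, and let $L(w;X)=-\ln p_w(X)$. If a mixed wager were at least $c>0$ everywhere, the AM--GM inequality would give $\sum_i\lambda_ip_{w_i}\ge e^cp_w$. This is impossible, so $\alpha(L)=0$. A sell-back rule finds a member of the model that is nearly proportional to $p_up_w/p_v$.

Suppose there is a continuous rule with residual $\varepsilon$. The proof of Theorem~\ref{thm:main} gives $\rho:\cO\to\reals^k$ with $k\le n$, and a matching with $\|\ln(p_w/p_{w_0})-s\cdot\rho\|\le\varepsilon$ for $s\sim w$. Each $\rho_i$ is measurable: it is a pointwise limit of functions $a(w_m)/m$ plus constants, where $w_m$ is a partner of $m$ times the $i$th basis vector. For $s\sim w$, the function $p_{w_0}e^{s\cdot\rho}$ is within constant factors of $p_w$, so it can be normalized to a density $\tilde p_s$. Since both densities integrate to one,
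\[
e^{-\varepsilon}\le p_w/\tilde p_s\le e^{\varepsilon}.
\]
Every member of the model is thus within a factor $e^\varepsilon$ of a member of one exponential family with at most $n$ sufficient statistics, and conversely.

\paragraph{Predicting labels with a bonus.} Let $\cH=\cO=\reals^n$, and suppose the host adds to squared loss a bonus of at most $b>0$ for near hits:
\[
L(w;X)=|w-X|_2^2-b\,e^{-|w-X|_2^2}.
\]
Translates of a Gaussian are linearly independent modulo affine functions. The wagers therefore span an infinite-dimensional space, and no APMM implements $L$ exactly, however small $b$ is. Yet $\sigma(u,v,w)=u-v+w$ has residual $4b$, and evaluating a mixed wager at $X=w$ shows $\alpha(L)\le b$. Here the nearby market is evident, being the one for squared loss. Theorem~\ref{thm:main} says that every loss with a continuous sell-back rule and finite arbitrage is a bounded perturbation of a market in the same way.

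\paragraph{Least squares.} Abernethy and Frongillo give regression as an example outside their characterization. With unconstrained weights it fails even the approximate condition. Let $\cH=\reals^n$ and $L(w;(x,y))=\frac12(w\cdot x-y)^2$. Take $w_0=0$ and $T=\{(0,0),(e_1,1),(e_1,-1)\}$, where $e_1$ is the first basis vector. Writing $t=w\cdot e_1$, the restriction of $a(w)$ to $T$ is
\[
(0,\ t-t^2/2,\ -t-t^2/2).
\]
So $A_T$ is a parabola in the plane $F_T$. It is not within bounded distance of a line, so a sell-back rule would force $V_T=F_T$ by Lemma~\ref{lem:cone}. That is impossible, because the parabola lies in a half-plane. No sell-back rule for least squares, continuous or not, has finite residual.

\end{document}
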